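\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\HV}{\mathrm{HV}}
\newcommand{\HVI}{\mathrm{HVI}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\poly}{\mathrm{poly}}

\title{Noisy Expected Hypervolume Improvement with $M$ Independent Objectives
Has Rare-Event Exponent $1-1/M$ under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective Bayesian optimization with noisy observations commonly ranks
designs by their noisy expected hypervolume improvement (NEHVI), which Daulton,
Balandat and Bakshy estimate by averaging over posterior samples. When the NEHVI
of a candidate is only a fraction $\theta$ of its expected hypervolume, this
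average can need of order $1/\theta$ samples. We study how far that cost can be
reduced. For $M$ independent Gaussian objectives, we give an estimator that
reaches constant relative error in time $\theta^{-(1-1/M)}$ times a polynomial in
the input size, and we extend it to batches. Under the randomized Strong
Exponential Time Hypothesis (SETH), we prove that the exponent $1-1/M$ is optimal
for every fixed $M\ge2$. If the objectives may be arbitrarily strongly correlated,
the optimal exponent under SETH is $1$. The lower bounds hold even for choosing
between two candidates. They use worst-case data, a Mat\'ern-5/2 prior, unit
observation noise, and a constant input dimension that depends on the running time
being excluded. When the input dimension may grow, we show that NEHVI is NP-hard
to approximate with just two independent objectives.
\end{abstract}

\section{Introduction}

Many design problems involve several competing objectives that can only be
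measured through expensive, noisy experiments. In such problems even the Pareto
frontier of the designs already tested is uncertain. The noisy expected
hypervolume improvement (NEHVI) of Daulton, Balandat and Bakshy~\cite{dbb21}
accounts for this by averaging the hypervolume improvement over the joint
posterior at the old and new designs. Their cached box decompositions make each
posterior sample cheap: for a fixed number of objectives, its cost is polynomial
in the number of observations and in the batch size.

The other factor in the running time is the number of samples. As data
accumulate, improvement becomes a rare event over much of the search space, and
sample averages often return exactly zero~\cite{ament}. Ranking such candidates
requires small \emph{relative} error. With exact observations and a fixed number
of independent objectives, one can use a closed formula. With noisy observations
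no efficient formula is known. It is natural to hope that importance sampling,
Markov chains or smoothing could take its place at polynomial cost. We show that a
substantial saving is possible, and we identify its limit.

\paragraph{Contributions:}
Let $\theta$ be the acquisition value that must be resolved, measured as a
fraction of the expected hypervolume of a single candidate. We give an estimator
whose cost grows as $\theta^{-(1-1/M)}$ for $M$ independent Gaussian objectives
(Theorem~\ref{thm:upper}). For two objectives this is the square root of the
worst-case sample size of plain Monte Carlo (MC). We then prove that a smaller
exponent, for any fixed $M\ge2$, would refute randomized SETH, and that the same
holds for any exponent below $1$ if arbitrary correlations are allowed
(Theorem~\ref{thm:lower}). Finally, assuming only
$\mathrm{NP}\not\subseteq\mathrm{BPP}$, we rule out polynomial-time approximation
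for two independent objectives when the input dimension may grow
(Theorem~\ref{thm:np}). The earlier hardness results for hypervolume improvement
that we know of require the number of objectives to grow.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Objectives & Plain MC~\cite{dbb21} & Theorem~\ref{thm:upper} &
Any algorithm, under SETH\\
\midrule
One & $\ge1$ & $0$ & --\\
$M\ge2$, independent & $\ge1$ & $1-1/M$ & $\ge1-1/M$\\
$M\ge2$, arbitrarily correlated & $\ge1$ & $1$ & $\ge1$\\
\bottomrule
\end{tabular}
\caption{The rare-event exponent: the power of $1/\theta$ in the worst-case running
time, ignoring factors polynomial in the input size.}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\textbf{Multi-objective optimization.} We maximize
$\bm f=(f^{(1)},\dots,f^{(M)})$ over designs in $\R^d$. Inequalities between
vectors are coordinatewise. Given a reference point $\bm r\in\R^M$, the
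hypervolume $\HV(\mathcal P)$ of a finite set $\mathcal P\subset\R^M$ is the volume
of $\{\bm y:\bm r\le\bm y\le\bm v\text{ for some }\bm v\in\mathcal P\}$. We write
$\bm e_i$ for unit vectors and $\bm 1$ for the all-ones vector. Logarithms are
binary.

\medskip\noindent
\textbf{Surrogate models.} Our algorithm applies to any Gaussian posterior. Our
lower bounds use a zero-mean Gaussian process prior with
\begin{equation}\label{eq:kernel}
\mathrm{Cov}\big(\bm f(\bm x),\bm f(\bm x')\big)=\kappa(\|\bm x-\bm x'\|)\,\Gamma,
\qquad \kappa(s)=(1+\sqrt3\,s+s^2)e^{-\sqrt3\,s},
\end{equation}
and independent $\mathcal N(0,1)$ noise on every observed value. This is the
Mat\'ern-5/2 kernel with lengthscale $\sqrt{5/3}$. The \emph{independent Mat\'ern
model} has $\Gamma=I$ and belongs to the family used in the experiments
of~\cite{dbb21}. The \emph{correlated Mat\'ern model} allows any rational positive
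definite $\Gamma$.

\medskip\noindent
\textbf{Complexity assumption.} Randomized SETH (cf.~\cite{ip}) states that for
every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm decides
$k$-SAT on $\nu$ variables in time $O(2^{(1-\varepsilon)\nu})$. We count bit
operations. Very small numbers are stored in floating point.

\section{Related Work}

Expected hypervolume improvement (EHVI)~\cite{egn} assumes that the current
frontier is known. For one candidate and a fixed number of independent objectives,
box decompositions express it as a sum of polynomially many explicit
terms~\cite{yang}. Letham et al.~\cite{letham} integrate single-objective expected
improvement over the unknown values at past designs. Daulton et al.~\cite{dbb21} do
so for several objectives and prove that the resulting sample average
approximation is consistent, using the framework of~\cite{botorch}. Ament et
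al.~\cite{ament} document the problem of vanishing acquisition values and address
it with smoothed, logarithmic utilities. These greatly help numerical
optimization, but they do not come with a relative error guarantee for the sampled
estimate of NEHVI.

When the number of objectives is part of the input, computing hypervolume is
\#P-hard~\cite{bf10}, and the contribution of one point is NP-hard to
approximate~\cite{bf12}. In the same regime, Deng et al.~\cite{deng} prove that
EHVI is NP-hard, and Emmerich~\cite{emmerich26} gives an arithmetic reduction from
the permanent to hypervolume. All of these problems take polynomial time for fixed
$M$. Our hardness comes from uncertainty about the frontier, and it appears at
$M=2$.

Our estimator uses the balance heuristic of Veach and Guibas~\cite{veach}, the
tractability of log-concave integration~\cite{dfk,ak}, and the reduction from
sampling to counting~\cite{jvv}. The case $M=1$ and the exponent $1$ for
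correlated objectives follow readily from these tools. The exponent $1-1/M$ comes
from combining them with the Loomis--Whitney inequality~\cite{lw,finner}. For $M=2$
it parallels the square-root saving in estimating the number of edges of a graph
from degree and neighbor queries~\cite{gr}. In the lower bound, splitting the
variables of a formula into a constant number of blocks is a standard
device~\cite{pw}, and our use of a sum-zero lattice is related to the encoding of
two-sided conditions by pairs of opposite coordinates~\cite{bringmann}.

\section{Background on Noisy Expected Hypervolume Improvement}

In this section we define the acquisition function and the two computational tasks
that we study. Let $X_n=(\bm x_1,\dots,\bm x_n)$ be the observed designs.
Expectations are taken under the posterior.

\begin{definition}[\cite{dbb21}]
The NEHVI of a batch $\mathcal B$ of designs is
$\alpha(\mathcal B)=\E[\HVI(\mathcal B)]$, where
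$\HVI(\mathcal B)=\HV\big(\bm f(X_n)\cup\bm f(\mathcal B)\big)-\HV\big(\bm f(X_n)\big)$.
We write $\alpha(\bm x)$ when $\mathcal B=\{\bm x\}$.
\end{definition}

The natural scale for $\alpha(\bm x)$ is the value it would take if there were no
frontier to improve on,
\[
V(\bm x)=\E\prod_{m=1}^M\big[f^{(m)}(\bm x)-r_m\big]_+ .
\]
The ratio $\alpha(\bm x)/V(\bm x)$ lies in $[0,1]$ and does not depend on the units
of the objectives.

\begin{definition}\label{def:tasks}
An \emph{instance} consists of $\bm r$, a finite candidate set $\mathcal C$, the mean
and covariance of the Gaussian vector $\bm f(X_n\cup\mathcal C)$, and a
\emph{resolution} $\theta\in(0,1]$. All numbers are rational, and $L$ is their total
bit length. Put $V=\max_{\bm x\in\mathcal C}V(\bm x)$. The following tasks must be
solved with probability at least $2/3$.
\begin{itemize}
\item \emph{Evaluation:} given $\mathcal B\subseteq\mathcal C$ and $\eta\in(0,1)$,
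return $\hat\alpha$ with
$|\hat\alpha-\alpha(\mathcal B)|\le\eta\max\{\alpha(\mathcal B),\theta V\}$.
\item \emph{Selection:} given the promise
$\alpha^*:=\max_{\bm x\in\mathcal C}\alpha(\bm x)\ge\theta V$, return
$\bm x\in\mathcal C$ with $\alpha(\bm x)\ge\alpha^*/2$.
\end{itemize}
\end{definition}

Selection reduces to evaluating every candidate with $\eta=1/4$, using medians to
reduce the failure probability. We therefore prove upper bounds for evaluation and
lower bounds for selection. A \emph{Mat\'ern instance} is obtained by conditioning
the model \eqref{eq:kernel} on rational data and rounding the posterior moments.
An algorithm may also read the data. Our lower bounds hold whether $\alpha$ refers
to the exact or to the rounded posterior.

\medskip\noindent
\textbf{The cost of plain MC:} The estimator of~\cite{dbb21} averages $\HVI$ over
$N$ posterior samples. It can need $N=\Omega(1/\theta)$ even for independent
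objectives. Take $\bm r=\bm 0$, one candidate with known value $\bm 1$, and one
observed design with value $(\zeta,1,\dots,1)$. Let $\zeta$ be a Gaussian of large
variance with $\theta\le\PP(\zeta\le0)\le\PP(\zeta<1)\le2\theta$. Then $V=1$ and
$\alpha\ge\theta$, but the average is zero with probability at least $1-2N\theta$.

\section{Faster Evaluation with Independent Objectives}\label{sec:upper}

\subsection{NEHVI as an intersection probability}

Suppose that the objectives are independent and $V(\bm x)>0$. For each $m$,
consider the probability measure on pairs $(f^{(m)},y_m)$ proportional to
\begin{equation}\label{eq:tilt}
\mathbf 1\{r_m\le y_m\le f^{(m)}(\bm x)\}\;\PP(df^{(m)})\,dy_m .
\end{equation}
Let $\pi_m$ be the law of the set $J_m=\{j\le n:f^{(m)}(\bm x_j)\ge y_m\}$ under
this measure, and let $\pi=\pi_1\otimes\dots\otimes\pi_M$. We have
$\bm y\le\bm f(\bm x_j)$ exactly when $j$ belongs to every $J_m$. The product of the
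normalizing constants in \eqref{eq:tilt} is $V(\bm x)$, so Fubini's theorem gives
\begin{equation}\label{eq:p}
\alpha(\bm x)=V(\bm x)\,p,\qquad p=\pi(E),\qquad
E=\{\bm J:J_1\cap\dots\cap J_M=\emptyset\}.
\end{equation}

The event $E$ is generally not convex in the underlying variables. It becomes
convex once all objectives but one are fixed, since it then asks that
$f^{(m)}(\bm x_j)<y_m$ for every $j\in\bigcap_{k\ne m}J_k$. Hence we can approximate
the \emph{section probabilities}
\[
p_m(\bm J)=\pi\big(E\mid J_k,\ k\ne m\big)
\]
in polynomial time, however small they are. We can also sample $J_m$ conditionally
on $E$ and on the other sets.

\subsection{Balancing the objectives}

Integrating out one fixed objective does not suffice, because the rarity of $E$ may
be due to the others. We instead choose that objective at random and weight the
outcome by the balance heuristic~\cite{veach}:
\begin{enumerate}
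\item Choose $m$ uniformly from $\{1,\dots,M\}$, and draw $J_k\sim\pi_k$
independently for $k\ne m$.
\item If $p_m=0$, return $W=0$. Otherwise draw $J_m$ from $\pi_m$ conditioned on
$\bm J\in E$.
\item Return the harmonic mean $W=M\big/\sum_{k=1}^Mp_k(\bm J)^{-1}$.
\end{enumerate}

\begin{lemma}\label{lem:variance}
$\E W=p$ and $\E W^2\le p^{1+1/M}$.
\end{lemma}

In comparison, the indicator of $E$ has second moment $p$. A batch is handled by
adding its points to the frontier one at a time, as in~\cite[Eq.~(6)]{dbb21}.

\begin{theorem}\label{thm:upper}
For independent objectives, evaluation and selection can be solved in expected time
$\poly(L,1/\eta)\,\theta^{-(1-1/M)}$. For an arbitrary Gaussian posterior, they can
be solved in expected time $\poly(L,1/\eta)\,\theta^{-1}$. The polynomials do not
depend on $M$ or on the batch size.
\end{theorem}

No box decomposition is used, so the overhead is polynomial even when $M$ grows.
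See Appendix~\ref{app:upper} for the proofs.

\section{Matching Lower Bounds}

Put $\gamma=1-1/M$ for the independent Mat\'ern model and $\gamma=1$ for the
correlated one.

\begin{theorem}\label{thm:lower}
Fix either model, an integer $M\ge2$, and constants $\varepsilon\in(0,1/2)$ and
$a\ge1$. There is a dimension $d=d(M,\varepsilon,a)$ with the following property.
Suppose that selection can be solved in expected time
$O(L^a\theta^{-(\gamma-\varepsilon)})$ on the Mat\'ern instances in $[-1,1]^d$ that
have two candidates and $\theta\ge n^{-3d}$. Then satisfiability of CNF formulas
with $\nu$ variables and distinct clauses of width at most $\nu/\log^2\nu$ can be
decided with bounded error in time $O(2^{(1-\varepsilon/2)\nu})$. In particular,
randomized SETH fails. The same holds if the factor $1/2$ in the selection task is
replaced by $\theta^{a'}$, for any constant $a'>0$.
\end{theorem}

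The better candidate in these instances has a normalized acquisition value that is
only polynomially small in $n$. Since there are two candidates, the difficulty also
has nothing to do with searching a large design space. A weaker assumption suffices
to exclude polynomial time.

\begin{theorem}\label{thm:np}
Fix $M\ge2$, and consider independent Mat\'ern instances with two candidates and
with $d$ part of the input. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized
polynomial-time algorithm returns, with probability at least $2/3$, a candidate
satisfying $\alpha(\bm x)\ge2^{-n^{1/(M+3)}}\alpha^*$.
\end{theorem}

Under the same assumption, $\log\alpha$ therefore cannot be computed in polynomial
time to within any additive constant. Both theorems are proved in
Appendices~\ref{app:embed} and~\ref{app:sat}, in three steps.

\medskip\noindent
\textbf{Dominance tests lattice membership:} No two distinct points of the lattice
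$\mathbb A=\{\bm z\in\mathbb Z^M:\sum_mz_m=0\}$ are comparable. As a result, a vector
is close to a set $S\subset\mathbb A$ if it is nearly below some point of $S$ and
nearly above some point of $S$. Both conditions can be enforced by requiring that
the candidate is not dominated.

\medskip\noindent
\textbf{The gradient guesses a solution:} We put the observed designs in a small
cluster, on which a Mat\'ern sample path is almost affine. The noise leaves its
gradient essentially unobserved. Up to an event of negligible probability, the
candidate improves the frontier only if $R$ rescaled partial derivatives of $\bm f$
lie near lattice points that solve a prescribed system of constraints.

\medskip\noindent
\textbf{The encoding wastes few bits:} A point of $\mathbb A$ with entries of size
$B$ carries about $(M-1)\log B$ bits. Independent objectives hit it with probability
about $B^{-M}$. Chinese remaindering lets us check clauses while using almost all of
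these bits for variables. A formula with $\nu$ variables then gives
$\theta\approx2^{-\nu M/(M-1)}$, that is, $\theta^{-(1-1/M)}\approx2^\nu$. With
suitably correlated objectives, the last coordinate follows the others and
$\theta\approx2^{-\nu}$.

\section{Discussion}

Under SETH, the cost of resolving small NEHVI values has exponent exactly $1-1/M$
for independent objectives and exactly $1$ for $M\ge2$ arbitrarily correlated ones.
The worst-case saving over plain MC is thus quadratic for two independent objectives
and shrinks as objectives are added.

These results have limitations. Our estimator calls a general volume algorithm, so
its polynomial overhead is large. We have not implemented it, and it does not supply
the gradients that make the method of~\cite{dbb21} convenient. The hard instances
have tightly clustered designs and large observed values, and the lower bounds
concern finite candidate sets. They do not show that typical optimization runs are
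hard. In the correlated case $\Gamma$ becomes nearly singular as the instance grows.
We leave open the exponent for a fixed non-diagonal $\Gamma$, and for small
dimensions such as $d=2$.

\appendix

\section{Analysis of the Estimator}\label{app:upper}

\subsection{The second moment}

We use the following form of the Loomis--Whitney inequality~\cite{finner}. On a
product of $M\ge2$ probability spaces, let $\phi_m\ge0$ be a function that does not
depend on the $m$th coordinate. Then
\begin{equation}\label{eq:lw}
\E\prod_{m=1}^M\phi_m^{1/(M-1)}\le\prod_{m=1}^M(\E\phi_m)^{1/(M-1)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
For $M=1$ we have $W=p$, so let $M\ge2$. Consider $\bm J\in E$ with $\pi(\bm J)>0$.
All $p_m(\bm J)$ are positive, and the procedure produces $\bm J$ with probability
\[
\frac1M\sum_{m=1}^M\frac{\pi(\bm J)}{p_m(\bm J)}=\frac{\pi(\bm J)}{W(\bm J)}.
\]
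Hence $\E W=\pi(E)=p$ and $\E W^2=\E_\pi[\mathbf 1_EW]$. Bounding the harmonic mean
by the geometric mean and applying H\"older's inequality gives
\[
\E W^2\le\E_\pi\Big[\mathbf 1_E\prod_mp_m^{1/M}\Big]
\le p^{1/M}\Big(\E_\pi\prod_mp_m^{1/(M-1)}\Big)^{(M-1)/M}.
\]
Each $p_m$ does not depend on $J_m$ and has mean $p$. By \eqref{eq:lw}, the last
factor is at most $p$.
\end{proof}

\subsection{Gaussian integrals over polyhedra}

Dyer, Frieze and Kannan~\cite{dfk} consider a convex body given by a membership test,
a ball inside it and a ball containing it. They approximate its volume within a factor
$1\pm\eta$, with failure probability $\rho$, in time polynomial in the dimension, the
bit length of the balls, $1/\eta$ and $\log(1/\rho)$. The next lemma is a standard
consequence. We include a proof because we need it arbitrarily far into the tails.

\begin{lemma}\label{lem:oracle}
Let $P$ be a rational polyhedron of points $(\bm\zeta,\bm y)\in\R^D$, and let
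$Q(\bm\zeta)$ be a rational positive definite quadratic form. Suppose that
$P\cap\{Q\le s\}$ is bounded for all $s$. One can decide in polynomial time whether
$\int_Pe^{-Q}$ is zero. If it is not, one can approximate it within a factor
$e^{\pm\eta}$, with failure probability $\rho$, in time polynomial in the input length,
$1/\eta$ and $\log(1/\rho)$.
\end{lemma}

\begin{proof}
The integral is zero exactly when $P$ has empty interior, which linear programming
decides. Otherwise, compute a rational minimizer $\bm w$ of $Q$ on $P$ and its value
$Q_0$. This is a convex quadratic program, solvable in polynomial time~\cite{ktk}. Let
$P_s=P\cap\{Q\le Q_0+s\}$ have volume $v(s)$. Then
\[
\int_Pe^{-Q}=e^{-Q_0}\int_0^\infty e^{-s}v(s)\,ds,
\]
and the last integral is at least $v(1)/e$. For $t\ge1$, convexity gives
$P_{ts}\subseteq\bm w+t(P_s-\bm w)$, so $v(s)\le v(ts)\le t^Dv(s)$. Thus the ranges
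$s<\eta$ and $s>s_1$ contribute $O(\eta)v(1)$, for some $s_1=\poly(D,1/\eta)$. On
$[\eta,s_1]$, a polynomial-size grid with consecutive ratios at most $1+\eta/D$
determines $v$ within a factor $e^\eta$.

Each $P_s$ on the grid lies in the intersection of $P$ with a rational box in
$\bm\zeta$. That intersection is a polytope of polynomial bit length, which gives an
outer ball. Shrinking an inscribed ball of $P$ towards $\bm w$ by a factor
$2^{-\poly}$ gives an inner ball. Apply the volume algorithm at each grid point, and
rescale $\eta$ and $\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\textbf{Exact sampling.} Order the $q$ points of the batch. Let $\alpha_i$ be the NEHVI
of the $i$th point when its predecessors are appended to $X_n$, with the posterior
unchanged. Let $V_i\le V$ be its expected hypervolume, and discard terms with $V_i=0$.
Telescoping gives $\alpha:=\alpha(\mathcal B)=\sum_i\alpha_i$. Run the procedure
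independently for each $i$, with output $W_i$. By \eqref{eq:p} and
Lemma~\ref{lem:variance}, the sum $\sum_iV_iW_i$ has mean $\alpha$ and variance at most
\begin{equation}\label{eq:batch}
\sum_iV_i^2\,\E W_i^2\le\sum_iV_i^{1-1/M}\alpha_i^{1+1/M}
\le V^{1-1/M}\alpha^{1+1/M}\le\theta^{-(1-1/M)}\max\{\alpha,\theta V\}^2 .
\end{equation}

\textbf{Implementation.} A rational $LDL^\top$ factorization writes the values of
$f^{(m)}$ as rational affine functions of a vector $\bm\zeta$ with density proportional
to $e^{-Q(\bm\zeta)}$. A \emph{query} asks for the mass, under \eqref{eq:tilt}, of the
event that some specified indices belong to $J_m$ and some others do not. Up to a null
set and an explicit normalizing constant, this is an integral as in
Lemma~\ref{lem:oracle}.

Answer each query within a factor $e^{\pm\eta'}$, and store the answer for reuse. There
are at most $qM3^{n+q}$ possible queries. At polynomial cost per query, we can therefore
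ensure that all potential answers are accurate simultaneously with probability $0.99$.
Condition on such a table of answers. The repetitions of the procedure are then
independent.

Each $V_i$ is a product of $M$ queries, and each $p_k$ is a ratio of two. To draw $J_m$,
with or without conditioning on $E$, decide the membership of one index at a time, with
odds given by two queries. Zero masses are detected exactly, and coins with floating-point
biases can be tossed in expected polynomial time. Take $\eta'$ to be a small constant
multiple of $\eta/(M(n+q))$. Then, for each $i$, the probability of every outcome and the
reported value of $V_iW_i$ are both correct within a factor $e^{\pm\eta/20}$. So the bias
is at most $\eta\alpha/2$, and the bound \eqref{eq:batch} at most doubles.

Average $\lceil32\eta^{-2}\theta^{-(1-1/M)}\rceil$ repetitions. By Chebyshev's inequality,
the average is within $\frac\eta2\max\{\alpha,\theta V\}$ of its mean with probability at
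least $3/4$. The total failure probability is below $1/3$.

\textbf{Correlated objectives.} Replace \eqref{eq:tilt} by the joint measure
$\mathbf 1\{\bm r\le\bm y\le\bm f(\bm x)\}\,\PP(d\bm f)\,d\bm y$, whose mass is
$V(\bm x)$. Identity \eqref{eq:p} still holds, with $\pi$ the resulting joint law of
$\bm J$. Sample $\bm J$ one membership at a time as above, now with at most
$q3^{M(n+q)}$ possible queries, and return $W=\mathbf 1_E$. The bound \eqref{eq:batch}
becomes $V\alpha\le\theta^{-1}\max\{\alpha,\theta V\}^2$, and the rest is unchanged. \qed

\section{Encoding Constraints in a Noisy Pareto Frontier}\label{app:embed}

From now on $M\ge2$ is fixed, and implied constants may depend on it.

\subsection{Lattice systems}

\begin{definition}
Let $R,B,C$ be positive integers. An \emph{$(R,B,C)$-system} has unknowns
$\bm z_1,\dots,\bm z_R\in\mathbb A$ and a list of constraints $\sum_ic_i\bm z_i\in S$.
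In each constraint, $\bm c\in\mathbb Z^R\setminus\{\bm 0\}$, $\|\bm c\|_1\le C$ and
$S\subseteq\mathbb A\cap[-CB,CB]^M$. For every $i$, the list includes a \emph{domain
constraint} $\bm z_i\in S_i$ with $S_i\subseteq[-B,B]^M$.
\end{definition}

Given a positive integer $\nu$, put $H=\nu CB$ and $\tau=1/(8C)$. We attach to the system
a list of affine \emph{tests} of $\bm u=(\bm u_1,\dots,\bm u_R)\in(\R^M)^R$. Take each
constraint $(\bm c,S)$, each sign $\sigma=\pm1$, and each
$\bm t\in\mathbb Z^M\cap[-H,H]^M$ such that no $\bm w\in\sigma S$ satisfies
$\bm w\ge\bm t$. The corresponding test is
\[
\bm\ell(\bm u)=\sigma\sum_ic_i\bm u_i-\bm t+(1-2\tau)\bm 1 .
\]

\begin{lemma}\label{lem:tests}
\emph{(a)} If $\bm z$ solves the system and $\|\bm u-\bm z\|_\infty\le\tau/C$, then every
test $\bm\ell(\bm u)$ has a coordinate at most $-\tau$.
\emph{(b)} If the system has no solution and $\|\bm u\|_\infty\le\nu B$, then some test
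satisfies $\bm\ell(\bm u)\ge\tau\bm 1$.
\end{lemma}

\begin{proof}
(a) The vector $\bm w=\sigma\sum_ic_i\bm z_i$ lies in $\sigma S$, so $w_m\le t_m-1$ for
some $m$. Then $\ell_m(\bm u)\le w_m+\tau-t_m+1-2\tau\le-\tau$.

(b) Suppose that no test satisfies $\bm\ell(\bm u)\ge\tau\bm 1$. Fix a constraint and put
$\bm v=\sum_ic_i\bm u_i\in[-H,H]^M$. For either sign, the vector
$\bm t=\lceil\sigma\bm v-3\tau\bm 1\rceil$ lies in $[-H,H]^M$ and satisfies
$\sigma\bm v-\bm t+(1-2\tau)\bm 1\ge\tau\bm 1$. So it does not define a test, and some
point of $\sigma S$ is at least $\bm t\ge\sigma\bm v-3\tau\bm 1$. Using both signs, we
obtain $\bm w,\bm w'\in S$ with
\[
\bm w'-3\tau\bm 1\le\bm v\le\bm w+3\tau\bm 1 .
\]
Since $6\tau<1$, integrality gives $\bm w'\le\bm w$. Both vectors sum to zero, so they are
equal, and $\|\bm v-\bm w\|_\infty\le3\tau$.

Applied to the domain constraints, this yields $\bm z_i\in S_i$ with
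$\|\bm u_i-\bm z_i\|_\infty\le3\tau$. For any constraint, the integer vector
$\sum_ic_i\bm z_i$ is then within $3\tau(C+1)<1$ of a point of $S$, so it lies in $S$.
Thus $\bm z$ is a solution, a contradiction.
\end{proof}

\subsection{Realization by a Mat\'ern posterior}

Put $\beta=M$ for the independent model and $\beta=M-1$ for the correlated model, so that
$\gamma=(M-1)/\beta$.

\begin{proposition}\label{prop:embed}
Consider two $(R,B,C)$-systems, indexed by $s\in\{0,1\}$, with at most $K$ constraints
each. Put
\[
Z=8K(3\nu CB)^M,\qquad P_0=(80MC^2)^{-MR}B^{-\beta R},\qquad\theta=Z^{-15M}P_0 .
\]
Suppose that $\log Z+R\log(2CB)=O(\nu)$. For all large $\nu$ and either model, one can
construct a Mat\'ern instance in $[-1,1]^{R+M}$ with $B^M\le n\le Z$ observations,
$V\ge1/2$, and candidates $\bm x^0,\bm x^1$, such that
\[
\alpha(\bm x^s)\ge\theta V\ \text{ if system $s$ has a solution},\qquad
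\alpha(\bm x^s)\le2^{-\Omega(\nu^2)}V\ \text{ otherwise}.
\]
The construction time and the bit length are at most $Z^{a_0}$, where $a_0$ depends only
on $M$.
\end{proposition}

\begin{proof}
\textbf{Step 1: the model and the designs.} Let $\Gamma=AA^\top$. In the independent model
$A=I$. In the correlated model, $A$ is the invertible map
\[
A\bm h=\Big(h_1,\dots,h_{M-1},\ h_M/B-\sum_{m<M}h_m\Big).
\]
In both cases the entries of $\Gamma$ are at most $M$ in absolute value.

Put $\Lambda=Z^4$, $\delta=Z^{-9}$, $\bm o_0=\bm 0$ and
$\bm o_1=(2H+2)(\bm e_1-\bm e_2)\in\R^M$. Define
\[
\bm x(\bm c,\bm b)=\delta\,(B\bm c,\ \bm b/\Lambda)\in\R^R\times\R^M .
\]
The candidates are $\bm x^s=\bm x(\bm 0,\bm o_s)$, so $\bm x^0=\bm 0$. For each test of
system $s$, written as $\bm\ell(\bm u)=\sum_ic_i\bm u_i+\bm b$, we observe the design
$\bm x(\bm c,\bm b+\bm o_s)$. These designs and the candidates form the \emph{cluster}. We
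also observe $M$ \emph{anchors} $\bm v_m=(\bm 0,-\bm e_m)$.

Every $\bm t\in\{1,\dots,H\}^M$ defines a test, so
$B^M\le n\le M+4K(2H+1)^M\le Z$. We also have $R,\nu,1/\tau\le Z$. Each cluster point
$\bm x(\bm c,\bm b)$ has $\|B\bm c\|,\|\bm b\|\le Z$. Its norm is therefore at most
$2Z^{-8}$, and its last $M$ coordinates have norm at most $Z^{-12}=\delta Z^{-3}$.

We will use $\kappa(s)=1-s^2/2+O(s^4)$, $\kappa'(s)=-s+O(s^3)$ and $\kappa'(1)<0$. For
cluster points, Taylor's theorem gives
\begin{equation}\label{eq:anchor}
\kappa(\|\bm x-\bm v_m\|)=\kappa(1)+\kappa'(1)\,x_{R+m}+O(Z^{-16}).
\end{equation}
None of these implied constants depends on the dimension.

\textbf{Step 2: the observations and the posterior mean.} Let $\Sigma$ be the prior
covariance of $\bm f(X_n)$, and put $\Lambda'=\Lambda/|\kappa'(1)|$. Let
$\bm\omega\in\R^{nM}$ vanish on the cluster and equal $-\Lambda'\Gamma^{-1}\bm e_m$ at the
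anchor $\bm v_m$. As observed values we take $(\Sigma+I)\bm\omega$, rounded to rationals
with Euclidean error at most $\delta^2/Z$. Since $\|(\Sigma+I)^{-1}\|\le1$, the posterior
mean is
\[
\mu^{(m)}(\bm x)=-\Lambda'\kappa(\|\bm x-\bm v_m\|)+O(\delta^2).
\]
By \eqref{eq:anchor}, at a cluster point $\bm x=\bm x(\bm c,\bm b)$ we have
\begin{equation}\label{eq:mean}
\mu^{(m)}(\bm x)-\mu^{(m)}(\bm 0)=\delta b_m+O(Z^{-12}).
\end{equation}
Let $r_m$ be an integer within distance $1$ of $-\Lambda'(1+\kappa(1))/2$. Then
$\mu^{(m)}(\bm x^s)-r_m$ and $r_m-\mu^{(m)}(\bm v_m)$ are both positive and of order
$\Lambda$.

\textbf{Step 3: the posterior fluctuations.} Let $\tilde{\bm f}$ be a draw from the prior,
and let $\tilde Y$ be noisy observations of it at $X_n$. The process
\[
\bm f=\bm\mu+\tilde{\bm f}-\E[\tilde{\bm f}\mid\tilde Y]
\]
has the posterior law. The mean-square derivatives $\partial_i\tilde{\bm f}(\bm 0)$ are
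independent $\mathcal N(\bm 0,\Gamma)$ vectors. Put
$\bm u_i=B\,\partial_i\tilde{\bm f}(\bm 0)$ for $i\le R$.

Fix a cluster point $\bm x=\bm x(\bm c,\bm b)$ of norm $\varrho$, and let
$\Delta=\tilde f^{(m)}(\bm x)-\tilde f^{(m)}(\bm 0)$. Then
\[
\E\big(\Delta-\langle\nabla\tilde f^{(m)}(\bm 0),\bm x\rangle\big)^2
=\Gamma_{mm}\big(2-2\kappa(\varrho)+2\varrho\kappa'(\varrho)+\varrho^2\big)=O(\varrho^4).
\]
The last $M$ coordinates of $\bm x$ contribute $O(Z^{-12})$ in $L^2$ to the inner product.
Hence $\Delta=\delta\sum_ic_iu_{i,m}+O(Z^{-12})$ in $L^2$.

Since $\mathrm{Cov}(\tilde Y)\succeq I$, the $L^2$ norm of $\E[\Delta\mid\tilde Y]$ is at
most the Euclidean norm of the vector $\mathrm{Cov}(\Delta,\tilde Y)$. This vector has
$O(Z)$ entries from the cluster, each $O(Z^{-16})$. It has $M^2$ entries from the anchors,
each $O(Z^{-12})$ by \eqref{eq:anchor}. Its norm is thus $O(Z^{-12})$. Combining these
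bounds with \eqref{eq:mean} gives, at every cluster point,
\begin{equation}\label{eq:affine}
\bm f(\bm x)=\bm f(\bm 0)+\delta\Big(\sum_ic_i\bm u_i+\bm b+\bm\xi(\bm x)\Big),
\end{equation}
where each coordinate of $\bm\xi(\bm x)$ is Gaussian with $L^2$ norm $O(Z^{-3})$. We will
not need $\bm\xi$ to be independent of $\bm u$.

To obtain rational moments, round the posterior mean within $\delta^2$. Replace the
covariance by a rational matrix that exceeds it by a positive semidefinite matrix of norm
at most $\delta^4$, treating the objectives separately in the independent model. This
amounts to adding an independent Gaussian vector with coordinates $O(\delta^2)$ in $L^2$.
So \eqref{eq:affine} and everything below hold for both the exact and the rounded
posterior. The construction involves matrices of size $O(Z)$ and precision $Z^{-O(1)}$,
and $\theta$ has $O(\nu)$ bits. This gives the bound $Z^{a_0}$.

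\textbf{Step 4: a good event.} Let $G$ be the event that
\begin{enumerate}
\item[(i)] $\|\bm\xi(\bm x)\|_\infty\le\tau/4$ at every cluster point;
\item[(ii)] $\|\bm u\|_\infty\le\nu B$;
\item[(iii)] $f^{(m)}(\bm v_m)<r_m$ and $f^{(m)}(\bm x^s)\ge r_m+1$ for all $m$ and $s$.
\end{enumerate}
All posterior variances are $O(1)$, and $\tau\ge1/Z$. Gaussian tail bounds give
\[
\PP(G^c)\le O(Z)e^{-\Omega(Z^4)}+2MR\,e^{-\nu^2/(2M)}+e^{-\Omega(\Lambda^2)}
=2^{-\Omega(\nu^2)}.
\]
By H\"older's inequality, $\HV(\{\bm f(\bm x^s)\})$ has $L^2$ norm $O(\Lambda^M)$. Together
with (iii), this shows that $1/2\le V=O(Z^{4M})$.

\textbf{Step 5: system $s$ has no solution.} On $G$, Lemma~\ref{lem:tests}(b) and
\eqref{eq:affine} give an observed design $\bm x$ with
$\bm f(\bm x)\ge\bm f(\bm x^s)+(\delta\tau/2)\bm 1$. So $\bm x^s$ yields no improvement on
$G$. By the Cauchy--Schwarz inequality and $\log Z=O(\nu)$,
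\[
\alpha(\bm x^s)\le O(Z^{4M})\,\PP(G^c)^{1/2}\le2^{-\Omega(\nu^2)}V .
\]

\textbf{Step 6: system $s$ has a solution $\bm z$.} Let $F$ be the event
$\|\bm u-\bm z\|_\infty\le\tau/C$. Write $\bm u_i=BA\bm h_i$, where the $h_{i,m}$ are
independent standard normals. For $F$ to occur, it suffices that
\[
|Bh_{i,m}-z_{i,m}|\le\frac{\tau}{MC}\qquad(i\le R,\ m\le\beta)
\]
and, in the correlated model, that $|h_{i,M}|\le\tau/(MC)$ for all $i$. In the latter case
we use $z_{i,M}=-\sum_{m<M}z_{i,m}$. These conditions confine the $h_{i,m}$ to intervals
in $[-2,2]$, where the normal density exceeds $1/20$. Hence $\PP(F)\ge P_0$. Since
$P_0=2^{-O(\nu)}$, we get $\PP(F\cap G)\ge P_0/2$ for large $\nu$.

We claim that on $F\cap G$, every observed cluster design is worse than $\bm x^s$ by at
least $\delta\tau/2$ in some objective. For designs from system $s$, this follows from
Lemma~\ref{lem:tests}(a), (i) and \eqref{eq:affine}. For designs from the other system,
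(ii) gives $\|\bm\ell(\bm u)\|_\infty\le2H+1$, while the offset $\bm o_{1-s}-\bm o_s$ has a
coordinate equal to $-(2H+2)$. This proves the claim.

By (iii), the anchors contribute no hypervolume, and the cube
$\bm f(\bm x^s)-[0,\delta\tau/2)^M$ lies above $\bm r$. The whole cube therefore counts
towards the improvement. Since $\delta\tau\ge Z^{-10}$ and $V=O(Z^{4M})$, for large $\nu$
we obtain
\[
\alpha(\bm x^s)\ge2^{-M-1}Z^{-10M}P_0\ge\theta V .\qedhere
\]
\end{proof}

\section{Reductions from Satisfiability}\label{app:sat}

We assume throughout that formulas have no empty or repeated clauses.

\subsection{Packing a formula into a constant number of unknowns}

\begin{lemma}\label{lem:crt}
Fix $R$. For large $\nu$ there are $B,C,K$ with
\[
\log B=(1+o(1))\frac{\nu}{R(M-1)},\qquad B^M\ge2^{\nu/R},\qquad C,K=2^{o(\nu)},
\]
such that the following holds. Every CNF formula with $\nu$ variables and width at most
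$k=\lfloor\nu/\log^2\nu\rfloor$ can be converted into an $(R,B,C)$-system with at most $K$
constraints that has a solution if and only if the formula is satisfiable. The conversion
takes time polynomial in $\nu K(3CB)^M$.
\end{lemma}

\begin{proof}
Put $\lambda=\lceil2\log\nu\rceil$ and $T=\lceil\nu/(R(M-1)\lambda)\rceil$. After adding
unused variables, split an assignment into $\lambda$-bit words $w_{imj}$, where $i\le R$,
$m\le M-1$ and $j\le T$. Choose $RT$ distinct primes
$p_{ij}\in(2^\lambda,2^{\lambda+1})$. They exist for large $\nu$ by the prime number
theorem.

For $m<M$, let $z_{i,m}$ be the integer in $[0,\prod_jp_{ij})$ that is congruent to
$w_{imj}$ modulo $p_{ij}$ for every $j$. Put $z_{i,M}=-\sum_{m<M}z_{i,m}$. Let $S_i$ be the
set of all vectors $\bm z_i$ obtained in this way. Assignments then correspond bijectively
to elements of $S_1\times\dots\times S_R$, and we may take $B=M2^{(\lambda+1)T}$.

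Now fix a clause. Let $D_i$ be the product of those primes $p_{ij}$ for which some word
$w_{imj}$ contains a variable of the clause. Put $D=\prod_iD_i$. Let $c_i=D/D_i$ if $D_i>1$,
and $c_i=0$ otherwise. At most $k$ primes are involved, so
$\|\bm c\|_1\le C:=k2^{(\lambda+1)k}=2^{o(\nu)}$.

A prime $p_{ij}$ that divides $D_i$ divides every $c_{i'}$ with $i'\ne i$, and it does not
divide $c_i$. For such a prime and $m<M$,
\[
\Big(\sum_{i'}c_{i'}\bm z_{i'}\Big)_m\equiv c_i\,w_{imj}\pmod{p_{ij}},
\]
and this congruence determines $w_{imj}$. So every variable of the clause can be decoded
from the single vector $\sum_{i'}c_{i'}\bm z_{i'}$. Let $S$ consist of the vectors in
$\mathbb A\cap[-CB,CB]^M$ that decode to $\lambda$-bit words satisfying the clause, and add
the constraint $(\bm c,S)$. There are at most $K:=R+(2\nu+1)^k=2^{o(\nu)}$ constraints, and
each set can be listed by enumeration.
\end{proof}

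\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $R$ with $(45M+3aa_0)/R\le\varepsilon/4$, and put $d=R+M$. Given two formulas on
$\nu$ variables, apply Lemma~\ref{lem:crt} to both. For large $\nu$,
\[
\log Z=M\log B+o(\nu)\le3\nu/R,\qquad R\log(2CB)=O(\nu),
\]
so Proposition~\ref{prop:embed} applies. The resulting instance has
\[
\log\frac1\theta=\beta R\log B+15M\log Z+o(\nu)
\le\frac\nu\gamma+\frac{45M}{R}\nu+o(\nu)\le3\nu .
\]
Since $n\ge B^M\ge2^{\nu/R}$, we have $\theta\ge n^{-3d}$. Using $\gamma\le1$ and
$L\le Z^{a_0}$, the assumed time bound on this instance is
\begin{equation}\label{eq:time}
O\big(L^a\theta^{-(\gamma-\varepsilon)}\big)
\le2^{(1-\varepsilon)\nu+(45M+3aa_0)\nu/R+o(\nu)}
\le2^{(1-3\varepsilon/4)\nu+o(\nu)}.
\end{equation}
After enlarging $a_0$ to cover Lemma~\ref{lem:crt}, this also bounds the construction time.

Suppose that exactly one of the two formulas is satisfiable. Then the promise
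$\alpha^*\ge\theta V$ holds, and the candidate of the unsatisfiable formula has value at most
$2^{-\Omega(\nu^2)}\alpha^*$. For large $\nu$ this is below both $\alpha^*/2$ and
$\theta^{a'}\alpha^*$. A correct selection therefore identifies the satisfiable formula. Stop
each run after twelve times the bound \eqref{eq:time}, with an arbitrary answer. By Markov's
inequality, a run is still correct with probability at least $7/12$. A majority of
$O(\log\nu)$ runs errs with probability at most $1/(3\nu)$.

To decide a formula $\varphi$, fix its variables one at a time. For the next variable $v$,
apply the procedure above to $\varphi\wedge\neg v$ and $\varphi\wedge v$, and replace
$\varphi$ by the selected formula. If both are satisfiable, either answer preserves
satisfiability. At the end, accept if the resulting assignment satisfies the original
formula. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with
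probability at least $2/3$. The total time is $O(2^{(1-\varepsilon/2)\nu})$. For every fixed
$k$, this algorithm covers $k$-SAT once $\nu$ is large, so randomized SETH fails. \qed

\subsection{Proof of Theorem~\ref{thm:np}}

Encode a 3-CNF formula with $R=\nu$, $B=1$ and $S_i=\{\bm 0,\bm e_1-\bm e_2\}$, using one
unknown per variable. For each clause, give its at most three distinct variables the
coefficients $1,2,4$. The weighted sum determines their values, so the clause is a single
constraint, with $C=7$. Then $K=O(\nu^3)$ and $n\le Z=O(\nu^{M+3})$.

Proposition~\ref{prop:embed} applies, runs in polynomial time, and gives
$\theta=2^{-O(\nu)}$. If exactly one of two formulas is satisfiable, the values of the two
candidates differ by a factor of at least $2^{\Omega(\nu^2)}$. For large $\nu$ this exceeds
$2^{n^{1/(M+3)}}=2^{O(\nu)}$. An algorithm as in the theorem would therefore identify the
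satisfiable formula. Fixing the variables one at a time, as above, would place 3-SAT in
$\mathrm{BPP}$. \qed

\end{document}
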